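# THE DENSITY OF A VECTOR OF MEANS OF A DIRICHLET PROCESS: EXACT FORMULA, ABSOLUTE CONVERGENCE AND APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint density of $d$ means of a Dirichlet process is studied. The parameter $\alpha$, viewed as a measure on $\mathbb R^d$ of total mass $a$, is assumed to have a finite logarithmic moment and not to be concentrated on a hyperplane. The paper contains: (i) an explicit formula for the density, for all $d$ and $a$, as an iterated Lebesgue integral; (ii) a condition on the masses of affine subspaces under which this is almost everywhere a $d$-fold Lebesgue integral, the condition being also necessary if $a>d-1$ or if $\alpha$ has an atom; (iii) the answer to a conjecture of Regazzini, Guglielmi and Di Nunno, whose bivariate formula always holds as an iterated integral but may diverge as a double integral, however large $a$ is; (iv) a smoothness exponent in each $L^p$, which is exact when $\alpha$ has an atom; (v) when $\alpha$ has moments of all orders, approximating parameters with $N$ atoms and total variation error $O(N^{-s/d})$, for every $s$ below $a$ minus the largest mass of a hyperplane. For smooth compactly supported densities the exponent $a/d$ cannot be improved by parameters of the same total mass.

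*AMS subject classifications.* Primary 62F15; secondary 60E10, 62E17.

*Key words and phrases.* Dirichlet process, vector of means, inversion formula, Besov space, quadrature.

## 1. Introduction

In Regazzini, Guglielmi and Di Nunno (2002), hereafter RGD, the density of one mean of a Dirichlet process is written as a Lebesgue integral with an explicit integrand. Nothing is required except that the mean exist and be nondegenerate. For two means, RGD obtain the distribution function and leave the density as a conjecture, labelled (C). It asserts, first, that the joint law is absolutely continuous and, second, that for total mass above some $a_0$ the density is the double integral obtained by formal differentiation. Their expression for the density of the variance depends on it.

The first assertion was proved in every dimension by Lijoi and Regazzini (2004), Section 8.2, who also report computations by Firmani for special pairs of means. See Lijoi and Prünster (2009) for a survey. Explicit multivariate densities are available for finitely supported parameters [Karlin, Micchelli and Rinott (1986)] and for certain rotation invariant ones [Guéneau, Majumdar and Schehr (2026)]. Dolera and Favaro (2026) give the joint density of mean and variance when the total mass is at least 2 and the base measure satisfies regularity conditions. To our knowledge, the second assertion of (C) has remained undecided.

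Let $\alpha$ be the parameter, transferred to $\mathbb R^d$, and let $a$ be its total mass. We assume throughout that the vector of means exists and is not confined to a hyperplane. Our aims are the following:

1. To extend the density formula of RGD to all $d$ and $a$, as an iterated integral whose successive integrations converge absolutely.
2. To decide when it is a $d$-fold Lebesgue integral. This holds almost everywhere if $\alpha(F^c)>\operatorname{codim}F-1$ for all proper affine subspaces $F$. The condition is necessary if $a>d-1$ or $\alpha$ has an atom. For $a>d$ we find the exact set of points of convergence. These results settle (C).
3. To strengthen absolute continuity to a smoothness exponent, exact whenever $\alpha$ has an atom.
4. To extend the approximation by finitely supported parameters, given in RGD for $d=1$ and the uniform distance, to all $d$ and the total variation distance. The exponent is optimal for smooth compactly supported densities.

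The main tool is a decomposition of the mean of a gamma random measure. It rests on a shot-noise series of the kind used by Bondesson (1982) and on the familiar device of conditioning on all but a few jumps; compare Benaïm and Tough (2022) for switching systems. That the Lévy measure near the origin governs smoothness goes back to Sato and Yamazato (1978) for self-decomposable laws on the line; see Sato (1982) for absolute continuity in $\mathbb R^d$. Our conditions on subspaces resemble those for the finiteness of Brascamp–Lieb constants [Bennett, Carbery, Christ and Tao (2008)], although that theory is not used.

Section 2 fixes the notation and proves two basic estimates. Section 3 treats smoothness. Section 4 contains the main result, the criteria for absolute convergence, the answer to (C) and two applications. Section 5 is devoted to approximation. Two proofs of optimality are placed in the Appendix.

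## 2. Preliminary basic results

**2.1. Notation.** The law of the means of functions $\psi_1,\dots,\psi_d$ depends only on the image of the parameter under $(\psi_1,\dots,\psi_d)$. We therefore take $\alpha$ to be a finite measure on $\mathbb R^d$, with $a:=\alpha(\mathbb R^d)$, and assume throughout that

$$\int\log(1+|x|)\,\alpha(dx)<\infty,\qquad \alpha(H)<a\ \text{ for every affine hyperplane }H.$$

The first condition is equivalent to the existence of the means [RGD, Proposition 1]. The second is clearly necessary for a density to exist.

A *flat* is a nonempty proper affine subspace; points are flats. A flat $F$ is *charged* if $\alpha(F)>0$. Put

$$b_k:=\min\{\alpha(F^c):\dim F=k\},\qquad k=0,\dots,d-1.$$

The minima are attained, as noted in Section 2.3, so $a\ge b_0\ge\dots\ge b_{d-1}>0$.

The gamma random measure $\xi_\alpha$ is the sum of $r\delta_x$ over the points $(r,x)$ of a Poisson process with intensity $r^{-1}e^{-r}dr\,\alpha(dx)$. With $v(x):=(1,x)\in\mathbb R^{d+1}$, set

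$$G:=\xi_\alpha(\mathbb R^d),\qquad M:=\frac1G\int x\,\xi_\alpha(dx),\qquad Y:=\int v\,d\xi_\alpha=(G,GM).$$

Then $M$ is the vector of means of the Dirichlet process $\xi_\alpha/G$. It is independent of $G$, which has the gamma density $g_a$ of shape $a$. The law of $M$ is denoted by $\mu_\alpha$.

We write $(a)_k=a(a+1)\cdots(a+k-1)$ and $\hat g(t)=\int e^{i\langle t,x\rangle}g(x)\,dx$. The total variation norm is $\|\cdot\|$. Positive constants $c,C$ may change from line to line.

**2.2. The kernel of the inversion formula.** The characteristic function of $Y$ is

$$\Phi(\tau)=\exp\Big(-\int\log[1-i\langle\tau,v(x)\rangle]\,\alpha(dx)\Big);$$

see Cifarelli and Regazzini (1990) and RGD, Proposition 10. For $t,\sigma\in\mathbb R^d$ put

$$\phi(t;\sigma):=\Phi(-\langle t,\sigma\rangle,t)=E\,e^{iG\langle t,M-\sigma\rangle}=E\,(1-i\langle t,M-\sigma\rangle)^{-a},\tag{1}$$

$$K(t;\sigma):=E\big[G^de^{iG\langle t,M-\sigma\rangle}\big]=(a)_d\,E\,(1-i\langle t,M-\sigma\rangle)^{-a-d}.\tag{2}$$

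Thus $K=i^d(t_1\cdots t_d)^{-1}\partial^d\phi/\partial\sigma_1\cdots\partial\sigma_d$ when no $t_j$ vanishes.

The kernel $K$ is explicit in $\alpha$. Differentiate $d$ times, at $z=0$, the identity

$$E\,e^{zG+iG\langle t,M-\sigma\rangle}=\exp\Big(-\int\log[1-z-i\langle t,x-\sigma\rangle]\,\alpha(dx)\Big).$$

This gives

$$K=\phi\sum_{\Pi}\prod_{B\in\Pi}(|B|-1)!\,m_{|B|},\qquad m_k(t;\sigma):=\int\frac{\alpha(dx)}{(1-i\langle t,x-\sigma\rangle)^k},\tag{3}$$

where $\Pi$ runs over the partitions of $\{1,\dots,d\}$. So $K=\phi m_1$ for $d=1$, and $K=\phi(m_1^2+m_2)$ for $d=2$. If all $m_k$ equal $m$, the sum in (3) is $(m)_d$. Moreover,

$$|K(t;\sigma)|\le C|\phi(t;\sigma)|\int\frac{\alpha(dx)}{|1-i\langle t,x-\sigma\rangle|}\le Ca\,|\phi(t;\sigma)|.\tag{4}$$

**2.3. A decomposition of the mean of a gamma random measure.** For a finite measure $\nu$ on $\mathbb R^D$ and $0\le k<D$, let $\beta_k$ be the minimum of $\nu(W^c)$ over linear subspaces $W$ of dimension $k$. It is attained because $W\mapsto\nu(W)$ is upper semicontinuous on a compact Grassmannian. Fix a $C^\infty$ probability density $\kappa$ supported in $[1,2]$.

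**PROPOSITION 1.** *Let $e_1,\dots,e_D\ge0$ satisfy $e_{k+1}+\dots+e_D<\beta_k$ for $0\le k<D$. There are a constant $C$ and a weak neighbourhood of $\nu$ such that, for every $\nu'$ in it with finite logarithmic moment,*

$$\int w\,\xi_{\nu'}(dw)\overset{d}{=}Z^*+\sum_{j=1}^D\ell_jU_jw_j,$$

*where the random elements on the right have these properties:*

(a) *the $U_j$ are i.i.d. with density $\kappa$, and independent of $(Z^*,\ell_1,\dots,\ell_D,w_1,\dots,w_D)$;*

(b) *$w_j\in\operatorname{supp}\nu'$, $|w_j|\le C$ and $|\det(w_1,\dots,w_D)|\ge1/C$;*

(c) *$1\ge\ell_1\ge\dots\ge\ell_D>0$ and $E\prod_j\ell_j^{-e_j}\le C$.*

PROOF. Choose $\eta>0$ with $e_{k+1}+\dots+e_D<\beta_k-3\eta$ for all $k$, and $R$ with $\nu\{|w|\ge R\}<\eta$. We claim that, for some $\delta>0$ and all $\nu'$ in a neighbourhood of $\nu$,

$$\nu'\{|w|<R,\ \operatorname{dist}(w,W)>\delta\}\ge\beta_k-2\eta\qquad\text{whenever }\dim W=k<D.\tag{5}$$

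Otherwise there are $\nu_n\Rightarrow\nu$ and subspaces $W_n\to W$, of one dimension $k$, which violate (5) with $\delta=1/n$. For each $\delta'>0$, the open set $\{|w|<R,\operatorname{dist}(w,W)>\delta'\}$ eventually lies in the corresponding sets. Its $\nu$-measure is therefore at most $\beta_k-2\eta$. Letting $\delta'\searrow0$ gives $\nu(W^c)<\beta_k-\eta$, a contradiction.

Choose $\varepsilon\in(0,1]$ with $e^{-2\varepsilon}(\beta_k-2\eta)\ge\beta_k-3\eta$ for all $k$. Let $(T_n,w'_n,U'_n)$, with $0<T_1<T_2<\cdots$, be a Poisson process of intensity

$$dT\cdot e^{-2\varepsilon}\mathbb I_{\{|w|<R\}}\nu'(dw)\cdot\kappa(u)\,du.$$

The points $(\varepsilon e^{-T_n}U'_n,w'_n)$ form a Poisson process of intensity

$$e^{-2\varepsilon}r^{-1}P\{\varepsilon U'_1>r\}\,dr\ \mathbb I_{\{|w|<R\}}\nu'(dw)\le r^{-1}e^{-r}dr\,\nu'(dw).$$

Adding an independent Poisson process with the complementary intensity produces the jumps of $\xi_{\nu'}$.

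Put $n_0=0$ and $T_0=0$. Recursively, let $n_j$ be the first $n>n_{j-1}$ such that $w'_n$ is at distance more than $\delta$ from the span of $w_1,\dots,w_{j-1}$, and set

$$w_j=w'_{n_j},\qquad U_j=U'_{n_j},\qquad \ell_j=\varepsilon e^{-T_{n_j}}.$$

Let $Z^*$ be the contribution of all other jumps. The indices $n_j$ do not depend on the marks $U'_n$, which gives (a). The determinant in (b) has modulus at least $\delta^D$.

By (5) and the strong Markov property, $T_{n_j}-T_{n_{j-1}}$ is, given the past, exponential with rate at least $\beta_{j-1}-3\eta$. This rate exceeds $e_j+\dots+e_D$. Since

$$\prod_j\ell_j^{-e_j}=\varepsilon^{-(e_1+\dots+e_D)}\exp\Big(\sum_j(e_j+\dots+e_D)(T_{n_j}-T_{n_{j-1}})\Big),$$

successive conditioning yields (c). □

Take for $\nu$ the image of $\alpha$ under $v$. A subspace of $\mathbb R^{d+1}$ of dimension $k+1$ meets $\{1\}\times\mathbb R^d$ in a $k$-dimensional flat or not at all. Hence $\beta_0=a$ and $\beta_{k+1}=b_k$. Numbering the terms from $0$, and giving the first the exponent $0$, we obtain

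$$Y\overset{d}{=}Y^*+\sum_{j=0}^d\ell_jU_jv(x_j),\qquad E\prod_{j=1}^d\ell_j^{-e_j}\le C,\tag{6}$$

provided that $e_1,\dots,e_d\ge0$ and

$$e_{k+1}+\dots+e_d<b_k,\qquad k=0,\dots,d-1.\tag{7}$$

The constants are uniform in a weak neighbourhood of $\alpha$.

**2.4. A lower bound for the kernel.** Given a flat $F$ and $\sigma\in F$, write $t=t^\parallel+t^\perp$, with $t^\parallel\in F-\sigma$ and $t^\perp\in(F-\sigma)^\perp$.

**PROPOSITION 2.** *Let $F$ be a charged flat, $\sigma\in F$ and $b=\alpha(F^c)$. There are a unit vector $u\perp F-\sigma$ and numbers $\rho\in(0,1)$, $c>0$ and $\vartheta$, with $|\vartheta|\le\pi b/2$, such that*

$$|K(t;\sigma)|\ge c|t^\perp|^{-b},\qquad |\arg(e^{-i\vartheta}K(t;\sigma))|\le\pi/8$$

*on the set $\Gamma=\{t:|t^\parallel|<\rho,\ |t^\perp|>1/\rho,\ |t^\perp/|t^\perp|-u|<\rho\}$. In particular, $K(\cdot;\sigma)$ is not integrable if $b\le\operatorname{codim}F$.*

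PROOF. By Fubini's theorem on the unit sphere of $(F-\sigma)^\perp$, we can choose $u$ so that $\langle u,x-\sigma\rangle\ne0$ for $\alpha$-almost every $x\notin F$.

Let $t^\parallel\to0$, $|t^\perp|\to\infty$ and $t^\perp/|t^\perp|\to u$. Then $\langle t,x-\sigma\rangle\to0$ for $x\in F$. For almost every $x\notin F$ it tends to $\pm\infty$, with the sign of $\langle u,x-\sigma\rangle$. By dominated convergence each $m_k$ tends to $\alpha(F)$, so $K/\phi\to(\alpha(F))_d>0$. Also, the argument $\int\arctan\langle t,x-\sigma\rangle\,\alpha(dx)$ of $\phi$ tends to

$$\vartheta:=\frac\pi2\int_{F^c}\operatorname{sign}\langle u,x-\sigma\rangle\,\alpha(dx).$$

Finally, let $|t^\parallel|\le1\le|t^\perp|$. Then $|1-i\langle t,x-\sigma\rangle|$ is at most $1+|x-\sigma|$ on $F$, and at most $2|t^\perp|(1+|x-\sigma|)$ off $F$. Hence $|\phi|\ge c|t^\perp|^{-b}$. Both estimates follow for small $\rho$. The last assertion holds because $t^\perp$ ranges over a truncated cone of dimension $\operatorname{codim}F$. □

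## 3. Smoothness of the distribution of a vector of means

For $s\ge0$ and $1\le p\le\infty$ put

$$\|g\|_{s,p}:=\|g\|_p+\sup_{h\ne0}|h|^{-s}\|\Delta_h^rg\|_p,\qquad r=\lfloor s\rfloor+1,$$

where $\Delta_hg=g(\cdot+h)-g$. This norm defines $L^p$ when $s=0$, and the Nikol'skii–Besov space $B^s_{p,\infty}$ when $s>0$. The spaces decrease as $s$ increases. With $\theta:=1-1/p$, set

$$s_p:=\min_F\{\alpha(F^c)-\theta\operatorname{codim}F\}=\min_k\{b_k-\theta(d-k)\}.$$

In particular, $s_1=a-\max_H\alpha(H)>0$, the maximum being over hyperplanes.

**PROPOSITION 3.** *The law $\mu_\alpha$ has a density $f$, and the following hold.*

(i) *If $0\le s<s_p$, then $\|f\|_{s,p}<\infty$. The bound is uniform over the parameters of total mass $a$ in a weak neighbourhood of $\alpha$.*

(ii) *If $F$ is a charged flat, $s\ge0$ and $s>\alpha(F^c)-\theta\operatorname{codim}F$, then $\|f\|_{s,p}=\infty$.*

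Thus $s_p$ is the critical exponent whenever its minimum is attained at a charged flat. This is so if $\alpha$ has an atom, since an uncharged flat contributes at least $a-\theta d$. The endpoint $s=s_p$ is not treated. Part (ii) is proved in the Appendix.

PROOF OF EXISTENCE AND OF (i). Apply (6) with $e_1=\dots=e_{d-1}=\theta$ and $e_d=\theta+s$. Condition (7) says precisely that $s<s_p$; it can always be met with $p=1$ and $s=0$.

Let $V$ be the matrix with columns $v(x_j)$, so that $V$ and $V^{-1}$ are bounded. Given everything but the $U_j$, the vector $Y$ has the density

$$q^*(u,y)=|\det V|^{-1}\prod_{j=0}^d\ell_j^{-1}\kappa(z_j/\ell_j),\qquad z=V^{-1}\big((u,y)-Y^*\big).$$

Its derivatives of order $n\le r$ are bounded by $C\ell_d^{-n}\prod_{j=0}^d\ell_j^{-1}$.

Write $Y^*=(G^*,y^*)$. On the support of $q^*$ we have $0\le z_j\le2\ell_j$ and

$$u-G^*=\sum_{j=0}^dz_j,\qquad y-y^*=(u-G^*)x_0+\sum_{j=1}^dz_j(x_j-x_0).$$

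So $u$ is confined to an interval of length $2(d+1)\ell_0$. For each $u$, the variable $y$ is confined to a set of volume at most $C\ell_1\cdots\ell_d$. It follows that

$$\|q^*(u,\cdot)\|_p\le C\ell_0^{-1}\prod_{j=1}^d\ell_j^{-\theta},\qquad \|\Delta_h^rq^*(u,\cdot)\|_p\le C\min\{1,|h|/\ell_d\}^r\,\ell_0^{-1}\prod_{j=1}^d\ell_j^{-\theta}.$$

Integration in $u$ removes the factor $\ell_0^{-1}$:

$$\int\|q^*(u,\cdot)\|_{s,p}\,du\le C\ell_d^{-s}\prod_{j=1}^d\ell_j^{-\theta}.$$

Hence $Y$ has the density $q=Eq^*$, and Minkowski's inequality with (6) gives $\int\|q(u,\cdot)\|_{s,p}\,du\le C$.

Since $Y=(G,GM)$ with $G$ and $M$ independent, $M$ has a density $f$. Moreover, for almost every $u$ we have $q(u,\cdot)=g_a(u)u^{-d}f(\cdot/u)$ almost everywhere. Choosing such a $u\in[1,2]$ with $\|q(u,\cdot)\|_{s,p}\le C$ proves (i), including the uniformity. □

REMARK 1. Take $p=\infty$. The density is bounded and Hölder continuous if $\alpha(F^c)>\operatorname{codim}F$ for all flats. It is unbounded if $\alpha(F^c)<\operatorname{codim}F$ for some charged flat.

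## 4. The density of a vector of means

**4.1. Main result.** For $d=1$, the two formulas below are those of Propositions 4 and 5 of RGD.

**PROPOSITION 4.** *For every $d\ge1$, every $\alpha$ as in Section 2.1 and almost every $\sigma$,*

$$f(\sigma)=\frac1{(2\pi)^d}\int_{\mathbb R}dt_1\int_{\mathbb R}dt_2\cdots\int_{\mathbb R}dt_d\ K(t;\sigma),\tag{8}$$

*with $K$ given by (3). For each $k$, the integral in $t_k$ converges absolutely for almost every $(t_1,\dots,t_{k-1})$. If $a>d$, then in the same sense*

$$f(\sigma)=\frac{(a-1)\cdots(a-d)}{(2\pi)^d}\int_{\mathbb R}dt_1\cdots\int_{\mathbb R}dt_d\ \exp\Big(-\int\log[1-i\langle t,x-\sigma\rangle]\,\alpha(dx)\Big).\tag{9}$$

PROOF. Fix $\gamma>0$. For $0\le k\le d$ put $H_k(z)=(\gamma)_k(1-iz)^{-\gamma-k}$ and

$$L_k(t_1,\dots,t_k;\sigma)=\int_{\mathbb R^k}H_k\Big(\sum_{j\le k}t_j(x_j-\sigma_j)\Big)f(x_1,\dots,x_k,\sigma_{k+1},\dots,\sigma_d)\,dx_1\cdots dx_k.$$

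Then $L_0=f(\sigma)$. By (1) and (2), $L_d=K$ if $\gamma=a$, and $L_d=(a-d)_d\,\phi$ if $\gamma=a-d$.

Fix $k\ge1$, $t'=(t_1,\dots,t_{k-1})$ and $\sigma'=(\sigma_1,\dots,\sigma_{k-1})$, and write $\sigma''=(\sigma_{k+1},\dots,\sigma_d)$. By Tonelli's theorem it suffices to show that, for almost every $(\sigma_k,\sigma'')$,

$$\int|L_k|\,dt_k<\infty,\qquad\int L_k\,dt_k=2\pi L_{k-1}.\tag{10}$$

By Proposition 3, $\|\Delta_hf\|_1\le C|h|^s$ for some $0<s<\min\{1,\gamma\}$. The function $|z|^sH_k(z)$ is integrable. Also $\int H_k=0$, because $iH_k=H_{k-1}'$.

Put $w=\langle t',x'-\sigma'\rangle$, where $x'=(x_1,\dots,x_{k-1})$. For $t_k\ne0$, the substitution $z=w+t_k(x_k-\sigma_k)$ and the vanishing of $\int H_k$ give

$$L_k=\frac1{|t_k|}\iint H_k(z)\Big[f\Big(x',\sigma_k+\frac{z-w}{t_k},\sigma''\Big)-f\Big(x',\sigma_k-\frac w{t_k},\sigma''\Big)\Big]dz\,dx'.$$

Integrating first in $\sigma_k$ removes the shift $w/t_k$. Therefore

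$$\iint|L_k|\,d\sigma_k\,d\sigma''\le\frac C{|t_k|}\int|H_k(z)|\,\Big|\frac z{t_k}\Big|^sdz\le C|t_k|^{-1-s}.$$

This controls the range $|t_k|\ge1$. For all $t_k$ we have $|L_k|\le(\gamma)_k\iint f(x',x_k,\sigma'')\,dx'dx_k$, which is finite for almost every $\sigma''$. The first half of (10) follows.

For the second half, note that

$$\int_{-T}^TL_k\,dt_k=\iint T\Lambda_w(Ty)f(x',\sigma_k+y,\sigma'')\,dy\,dx',\qquad \Lambda_w(y):=\frac{H_{k-1}(w+y)-H_{k-1}(w-y)}{iy}.$$

The norms $\|\Lambda_w\|_1$ are bounded in $w$. Indeed, $|\Lambda_w|\le2\sup|H_k|$, and on $|y|\ge1$ Hölder's inequality applies because $H_{k-1}\in L^p$ for some $p\in(1,\infty)$. Furthermore,

$$\Lambda_w(y)=\frac1{\Gamma(\gamma)}\int_0^\infty u^{\gamma+k-2}e^{-u+iuw}\,\frac{2\sin uy}y\,du.$$

The partial Dirichlet integrals are bounded, so $\int\Lambda_w=2\pi H_{k-1}(w)$ by dominated convergence.

Thus, for almost every $(x',\sigma'')$, the integral in $y$ converges in $L^1(d\sigma_k)$ to $2\pi H_{k-1}(w)f(x',\sigma_k,\sigma'')$ as $T\to\infty$. Its norm is at most $C\|f(x',\cdot,\sigma'')\|_1$. By dominated convergence, $\int_{-T}^TL_k\,dt_k\to2\pi L_{k-1}$ in $L^1(d\sigma_k\,d\sigma'')$. This completes (10). □

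**4.2. Absolute convergence of the multiple integral.** Consider the condition

$$\alpha(F^c)>\operatorname{codim}F-1\qquad\text{for every flat }F.\tag{N}$$

For hyperplanes it is just nondegeneracy, so it is automatic when $d=1$. If $\alpha$ charges no flat, it reduces to $a>d-1$.

**PROPOSITION 5.** (i) *Under* (N), *for almost every $\sigma$ the function $K(\cdot;\sigma)$ is integrable on $\mathbb R^d$, and $f(\sigma)=(2\pi)^{-d}\int_{\mathbb R^d}K(t;\sigma)\,dt$.*

(ii) *If a charged flat violates* (N), *then $K(\cdot;\sigma)$ is integrable for no $\sigma$. Such a flat exists whenever* (N) *fails and either $a>d-1$ or $\alpha$ has an atom.*

(iii) *For each $a\in(0,d-1]$ there is a compactly supported $\alpha$ of total mass $a$, charging no flat, for which $K(\cdot;\sigma)$ is integrable for no $\sigma$.*

PROOF. (i) Since $K$ is bounded, it suffices, by (8) and Fubini's theorem, to integrate $|K|$ over $\{|\sigma|\le L,\ |t|\ge1\}$ for each $L$.

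For fixed $t$, the image of Lebesgue measure on $\{|\sigma|\le L\}$ under $\sigma\mapsto\tau_0=-\langle t,\sigma\rangle$ lives on $\{|\tau_0|\le L|t|\}$ and has density at most $C/|t|$. There $C/|t|\le C'/(1+|\tau|)$, where $\tau=(\tau_0,t)$. By (4), and since $|v(x)|\ge1$, it is enough to bound

$$J(w):=\int_{\mathbb R^{d+1}}\frac{|\Phi(\tau)|\,d\tau}{(1+|\tau|)(1+|\langle\tau,w\rangle|)}$$

uniformly over unit vectors $w$.

By (N), condition (7) holds with $e_1=\dots=e_{d-1}=1$ and $e_d=\varepsilon$, for some $\varepsilon\in(0,1)$. From (6),

$$|\Phi(\tau)|\le E\prod_{j=0}^d\big|\hat\kappa\big(\ell_j\langle\tau,v(x_j)\rangle\big)\big|.$$

Fix a realization. In the basis $v(x_0),\dots,v(x_d)$, some coordinate of $w$ has modulus at least $c$. Discard the factor with that index, and let $j_1<\dots<j_d$ be the remaining indices. Then $j_i\le i$, so $\ell_{j_i}\ge\ell_i$.

Use the coordinates $z_0=\langle\tau,w\rangle$ and $z_i=\langle\tau,v(x_{j_i})\rangle$. Their Jacobian is bounded below, and $|z_i|\le C|\tau|$. Hence

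$$(1+|\tau|)^{-1}\le C(1+|z_0|)^{-\varepsilon}|z_d|^{\varepsilon-1}.$$

As $|\hat\kappa(z)|\le C(1+|z|)^{-2}$, we conclude that

$$J(w)\le C\,E\int\frac{|z_d|^{\varepsilon-1}\,dz}{(1+|z_0|)^{1+\varepsilon}\prod_{i=1}^d(1+\ell_i|z_i|)^2}\le C\,E\big[\ell_1^{-1}\cdots\ell_{d-1}^{-1}\ell_d^{-\varepsilon}\big]<\infty.$$

(ii) Let $F$ be charged, with $\alpha(F^c)\le\operatorname{codim}F-1$. Nondegeneracy forces $\operatorname{codim}F\ge2$. For any $\sigma$, the affine hull $F'$ of $F\cup\{\sigma\}$ is then a charged flat through $\sigma$, and

$$\alpha(F'^c)\le\operatorname{codim}F-1\le\operatorname{codim}F'.$$

Proposition 2 applies. If $a>d-1$, every flat violating (N) is charged. If $a\le d-1$, every atom violates (N).

(iii) The measures of mass $a$ on the closed unit ball form a compact metrizable space, and (3) is jointly continuous in $(\alpha,t,\sigma)$ there. The set of $\alpha$ satisfying

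$$\min_{|\sigma|\le n}\int_{|t|\le T}|K(t;\sigma)|\,dt>n\quad\text{for some }T$$

is open. By (ii) and compactness in $\sigma$, it contains all nondegenerate finitely supported measures, so it is dense.

The set of $\alpha$ with $\sup_H\alpha(H)<1/n$ is open by upper semicontinuity. It is dense because it contains the absolutely continuous measures. By Baire's theorem, some $\alpha$ belongs to both sets for all $n$. □

When $a\le d-1$ and no charged flat violates (N), we give no criterion for an individual $\alpha$; formula (8) remains valid in that case. When $a>d$, the exceptional points can be located exactly.

**PROPOSITION 6.** *Let $a>d$, and let $S$ be the set of $\sigma$ such that $\alpha(F^c)>\operatorname{codim}F$ for every flat $F$ through $\sigma$. Then $K(\cdot;\sigma)$ is integrable if and only if $\sigma\in S$. The set $S$ is open. On $S$, both (8) and (9) are $d$-fold Lebesgue integrals, and they define the same continuous version of $f$.*

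PROOF. If $\sigma\notin S$, some flat through $\sigma$ has $\alpha(F^c)\le\operatorname{codim}F<a$. It is charged, and Proposition 2 applies.

Let $\sigma\in S$, and let $\nu$ be the image of $\alpha$ under $x\mapsto x-\sigma$. Then $\beta_k>d-k$. So Proposition 1 applies with $D=d$, $e_1=\dots=e_{d-1}=1$ and $e_d=1+\varepsilon$, for some $\varepsilon>0$. For all $\tilde\sigma$ near $\sigma$ it gives

$$|\phi(t;\tilde\sigma)|\le E\prod_j|\hat\kappa(\ell_j\langle t,w_j\rangle)|.$$

In the coordinates $z_j=\ell_j\langle t,w_j\rangle$ we have $|t|\le C|z|/\ell_d$. Thus, uniformly in $\tilde\sigma$,

$$\int(1+|t|)^\varepsilon|\phi(t;\tilde\sigma)|\,dt\le C\,E\big[\ell_d^{-\varepsilon}\ell_1^{-1}\cdots\ell_d^{-1}\big]\le C.$$

By (4) the same bound holds for $K$. Both integrals therefore converge absolutely and are continuous near $\sigma$. By the first paragraph, a neighbourhood of $\sigma$ lies in $S$. Proposition 4 identifies the integrals with $f$. □

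**4.3. The conjecture in dimension two.** In our notation the formula in (C) reads

$$f(\sigma)=\frac1{2\pi^2}\int_{(0,\infty)^2}\frac1{t_1t_2}\operatorname{Re}\frac{\partial^2}{\partial\sigma_1\partial\sigma_2}\big\{\phi(t_1,-t_2;\sigma)-\phi(t_1,t_2;\sigma)\big\}\,dt_1\,dt_2.\tag{11}$$

The minus signs in the exponents, missing from the display of (C) in RGD, are restored here as in their Section 5.2.

**PROPOSITION 7.** *Let $d=2$.*

(i) *For every $\alpha$ as in Section 2.1, formula (11) holds almost everywhere as an iterated Lebesgue integral.*

(ii) *It holds almost everywhere as a double Lebesgue integral if $a-\max_x\alpha\{x\}>1$.*

(iii) *Let $x_0,x_1,x_2$ be noncollinear, $m>0$ and $\alpha=m\delta_{x_0}+\frac14\delta_{x_1}+\frac14\delta_{x_2}$. For almost every $\sigma$, the integrand of (11) is not integrable on $(0,\infty)^2$.*

PROOF. With $\bar t=(t_1,-t_2)$, the integrand equals $I(t):=\operatorname{Re}[K(t;\sigma)+K(\bar t;\sigma)]$. Since $K(-t;\sigma)$ is the conjugate of $K(t;\sigma)$, parts (i) and (ii) follow from Propositions 4 and 5. For the same reason, $I$ is even in each variable.

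For (iii), let $F$ be the line through $x_0$ and $\sigma$. For almost every $\sigma$ it misses $x_1$ and $x_2$, so $b=\alpha(F^c)=1/2$. Proposition 2 provides a half-strip $\Gamma$, in a direction $u\perp\sigma-x_0$, on which $|\arg K|\le3\pi/8$ and $\operatorname{Re}K(t;\sigma)\ge c|t|^{-1/2}$.

With $y=\sigma-x_0$, the vector $\bar u$ is proportional to $(y_2,y_1)$. The inner product of $(y_2,y_1)$ with $x_j-\sigma$ is a polynomial in $y$ with quadratic part $-2y_1y_2$. Hence, for almost every $\sigma$, none of the numbers $\langle\bar u,x_j-\sigma\rangle$ vanishes. Then (3) gives $K(\bar t;\sigma)=O(|t|^{-2})$ on $\Gamma$.

So $I(t)\ge c|t|^{-1/2}$ far out in $\Gamma$, and $I$ is not integrable on $\mathbb R^2$. By evenness it is not integrable on a quadrant. □

Thus (C) is true with $a_0=0$ if its integral is iterated, and false for every $a_0$ if it is a double Lebesgue integral. If $a_0$ may depend on $\alpha/a$, the second reading holds with $a_0=(1-\max_x\alpha\{x\}/a)^{-1}$.

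**4.4. Two applications.** First, consider a Dirichlet process on $\mathbb R$ whose parameter has a finite logarithmic moment and at least three points in its support. The image of the parameter under $x\mapsto(x,x^2)$ satisfies our assumptions. With $f$ given by (8), the mean and the variance have the joint density $(m,y)\mapsto f(m,y+m^2)$. The variance therefore has the density $\int f(m,y+m^2)\,dm$. No restriction on the total mass, and no regularity of the base measure, is needed.

Second, consider a posterior parameter $\alpha+\delta_{x_1}+\dots+\delta_{x_n}$, and suppose that no $k$-dimensional flat contains more than $k+1$ of the observations. The complement of such a flat has mass greater than $n-k-1$. So (N) holds once $n\ge d$. Once $n\ge d+1$, Proposition 6 shows that the posterior density is continuous and is given everywhere by the $d$-fold integral (9), written for the posterior parameter.

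## 5. Numerical analysis in any dimension

As in Section 6 of RGD, we replace $\alpha$ by a finitely supported measure of the same mass, for which the integrals against the parameter in (3) become finite sums. Instead of matching distribution functions, we match moments. Quadrature rules have been used in a similar way for univariate gamma convolutions by Furman, Hackmann and Kuznetsov (2020).

For $R\ge1$, let $\alpha_R$ be the image of $\alpha$ under $x\mapsto x\mathbb I_{\{|x|\le R\}}$. For $n\ge2$, let $\tilde\alpha$ be any positive measure on $\{|x|\le R\}$ with the same moments as $\alpha_R$ of degrees $0,\dots,n$. By Tchakaloff's theorem [see Bayer and Teichmann (2006)], one such measure has at most $\binom{n+d}d$ atoms. For $d=1$, Gaussian quadrature needs at most $\lfloor n/2\rfloor+1$ atoms.

Let $E_N(\alpha)$ be the infimum of $\|\mu_\alpha-\mu_{\alpha'}\|$ over all $\alpha'$ of total mass $a$ with at most $N$ support points.

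**PROPOSITION 8.** *Let $0<s<a-\max_H\alpha(H)$. There is $C=C(\alpha,s)$ such that, for all $n$, $R$ and $\tilde\alpha$ as above,*

$$\|\mu_\alpha-\mu_{\tilde\alpha}\|\le C\Big\{\Big(\frac Rn\Big)^s+\int_{|x|>R}\log(n|x|)\,\alpha(dx)\Big\}.\tag{12}$$

*For $R=\sqrt n$ the bound tends to zero. If $\alpha$ has moments of all orders, then $E_N(\alpha)=O(N^{-s/d})$.*

PROOF. Fix an even Schwartz function $\omega$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Put $\omega_\lambda=\lambda^d\omega(\lambda\,\cdot)$, with $\lambda=n/(e^2R)$. We use the classical inequality

$$\|g-g*\omega_\lambda\|_1\le C\lambda^{-s}\|g\|_{s,1};\tag{13}$$

see Triebel (1983), Section 2.5.

*Step 1.* Let $\nu,\nu'$ be positive measures on $\{|x|\le R\}$ with equal moments of degrees $0,\dots,n$. If $|g|\le1$, Bernstein's inequality bounds the directional derivatives of order $n+1$ of $g*\omega_\lambda$ by $\|\omega\|_1\lambda^{n+1}$. On the ball, $g*\omega_\lambda$ thus differs from its Taylor polynomial of degree $n$ by at most

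$$\|\omega\|_1\frac{(\lambda R)^{n+1}}{(n+1)!}\le\|\omega\|_1e^{-n}.$$

Consequently,

$$\|(\nu-\nu')*\omega_\lambda\|_1\le Ce^{-n}\|\nu\|.\tag{14}$$

By (1), the moments of $M$ up to degree $n$ are determined by those of the parameter. So (14) applies both to $(\alpha_R,\tilde\alpha)$ and to $(\mu_{\alpha_R},\mu_{\tilde\alpha})$.

*Step 2.* If $g$ is 1-Lipschitz, then $\|g-g*\omega_\lambda\|_\infty\le C/\lambda$. By (14), the bounded Lipschitz distance between $\alpha$ and $\tilde\alpha$ is therefore at most $CR/n+2\alpha\{|x|>R\}$.

We may assume that the braces in (12) are smaller than a constant depending on $\alpha$ and $s$, since otherwise (12) is trivial. Then $\tilde\alpha$ lies in the neighbourhood of Proposition 3(i). By (13), smoothing with $\omega_\lambda$ changes each of $\mu_\alpha$ and $\mu_{\tilde\alpha}$ by at most $C(R/n)^s$.

*Step 3.* The vector $M'=G^{-1}\int_{|x|\le R}x\,\xi_\alpha(dx)$ has law $\mu_{\alpha_R}$. The weights and locations of the jumps of $\xi_\alpha/G$ have mean measure $z^{-1}(1-z)^{a-1}dz\,\alpha(dx)$. By subadditivity of $\min\{1,\cdot\}$,

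$$\begin{aligned}\|(\mu_\alpha-\mu_{\alpha_R})*\omega_\lambda\|_1&\le C\,E\min\{1,\lambda|M-M'|\}\\&\le C\int_{|x|>R}\int_0^1\min\{1,\lambda z|x|\}\frac{(1-z)^{a-1}}z\,dz\,\alpha(dx)\\&\le C\int_{|x|>R}\log(n|x|)\,\alpha(dx).\end{aligned}$$

The three steps and the triangle inequality give (12).

For $R=\sqrt n$, the integral in (12) is at most $3\int_{|x|>R}\log|x|\,\alpha(dx)$, which tends to zero. If all moments are finite, apply (12) with a slightly larger exponent and $R=n^\varepsilon$, for small $\varepsilon>0$. The integral is then smaller than any negative power of $n$, and we may take $n$ of order $N^{1/d}$. □

**PROPOSITION 9.** *If $\alpha$ has a compactly supported $C^\infty$ density, then $E_N(\alpha)\ge cN^{-a/d}$ for all $N\ge1$. Hence $E_N(\alpha)=N^{-a/d+o(1)}$.*

The proof is in the Appendix.

REMARK 2. The error bound in RGD contains a multiple of the uniform distance between the distribution functions of $\alpha$ and of its discretization. For atomless $\alpha$ this is at least of order $1/N$. For the Gaussian, beta and gamma parameters in their Table 1, Proposition 8 gives $O(N^{-s})$ for every $s<a$. The metric is stronger, and the order is better when $a>1$. We have not evaluated the constant in (12), so the comparison is asymptotic.

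## APPENDIX

**A. Proof of Proposition 3(ii).** Translate so that $0\in F$, and put $b=\alpha(F^c)$ and $k=\operatorname{codim}F$. Suppose that $\|f\|_{s,p}<\infty$ for some $s\ge0$ with $s>b-k\theta$. Since $b<a$, we may decrease $s$ so that also $s<a$.

Use Proposition 2 with $\sigma=0$. Take nonzero, nonnegative test functions $\chi_1$ on $F^\perp$ and $\chi_2$ on $F$, supported in a small ball around $u$ and in $\{|t^\parallel|<\rho\}$, respectively. If $F=\{0\}$, omit $\chi_2$. For large $\lambda$,

$$I_\lambda:=\int K(t;0)\,\chi_1(t^\perp/\lambda)\,\chi_2(t^\parallel)\,dt\qquad\text{satisfies}\qquad|I_\lambda|\ge c\lambda^{k-b}.$$

Since $e^{i\langle t,u\rangle}\ne1$ near $t=u$, we can write $\chi_1(t)=(e^{i\langle t,u\rangle}-1)^r\chi_3(t)$, with $\chi_3$ a test function and $r=\lfloor s\rfloor+1$. Put $\zeta(y)=\lambda^k\hat\chi_3(\lambda y^\perp)\hat\chi_2(y^\parallel)$. By (2),

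$$I_\lambda=E\big[G^d(\Delta^r_{u/\lambda}\zeta)(GM)\big]=E\Big[G^d\int(\Delta^r_{-u/(\lambda G)}f)(x)\,\zeta(Gx)\,dx\Big].$$

The norm of $\zeta(G\,\cdot)$ in $L^{1/\theta}$ is $CG^{-d\theta}\lambda^{k-k\theta}$. Hölder's inequality gives

$$|I_\lambda|\le C\|f\|_{s,p}\,\lambda^{k-k\theta-s}\,E\,G^{d(1-\theta)-s},$$

and the expectation is finite because $s<a$. Letting $\lambda\to\infty$ yields $s\le b-k\theta$, a contradiction. □

**B. Proof of Proposition 9.** Let $\alpha$ be supported in $\{|x|\le R\}$. Let $\alpha'$ have total mass $a$ and at most $N$ support points, and put $\delta=\|\mu_\alpha-\mu_{\alpha'}\|$. Denote by $q$ and $q'$ the corresponding laws of $Y$. Denote by $\varrho$ and $\varrho'$ the images of $e^{-r}dr\,\alpha(dx)$ and $e^{-r}dr\,\alpha'(dx)$, $r>0$, under $(r,x)\mapsto rv(x)$.

*Step 1.* Let $u$ be the first coordinate of $\mathbb R^{d+1}$. Differentiation of $\Phi$ in $\tau_0$ gives the standard size-bias identities $uq=q*\varrho$ and $uq'=q'*\varrho'$. Hence

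$$q*(\varrho-\varrho')=u(q-q')-(q-q')*\varrho'.$$

Since $G$ is independent of $M$ and has the same law in both cases, $\|q-q'\|=\delta$ and $\|u(q-q')\|=a\delta$. Therefore

$$\|q*(\varrho-\varrho')\|\le2a\delta.\tag{15}$$

*Step 2.* For a multi-index $I$ of order $k\ge1$,

$$\partial^I\log\Phi(\tau)=i^k(k-1)!\int\frac{v^I\,d\alpha}{(1-i\langle\tau,v\rangle)^k}=i^k\int_0^\infty r^{k-1}e^{-r}\int v^Ie^{ir\langle\tau,v\rangle}d\alpha\,dr.$$

Write $\tau=(\tau_0,t)$. If $|\tau_0|\ge2R|t|$, then $|\langle\tau,v\rangle|\ge c|\tau|$ on the support of $\alpha$, and the first expression is $O(|\tau|^{-k})$. Otherwise $|t|\ge c|\tau|$. By smoothness, the inner integral in the second expression is then $O((1+r|t|)^{-k-1})$, which gives the same bound. Together with $|1/\Phi|\le C(1+|\tau|)^a$, this yields

$$|\partial^I(1/\Phi)(\tau)|\le C_I(1+|\tau|)^{a-|I|}.$$

Fix a Schwartz function $\Omega$ on $\mathbb R^{d+1}$ with integral $1$ and compactly supported Fourier transform. Put $\Omega_\lambda=\lambda^{d+1}\Omega(\lambda\,\cdot)$ for $\lambda\ge1$. The function $\hat\Omega(\tau/\lambda)/\Phi(\tau)$ obeys the same derivative bounds, uniformly in $\lambda$.

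Split this function by a smooth dyadic partition of unity. After rescaling, the piece at $|\tau|\asymp2^j$ is seen to be the Fourier transform of a function of $L^1$ norm at most $C2^{ja}$. Summing over $2^j\le C\lambda$ gives $\Omega_\lambda=q*\Xi$ with $\|\Xi\|_1\le C\lambda^a$. By (15),

$$\|\Omega_\lambda*(\varrho-\varrho')\|_1\le C\lambda^a\delta.\tag{16}$$

*Step 3.* Let $Q=[1,2]\times\{|y|\le2R\}$, so that $\varrho(Q)=a(e^{-1}-e^{-2})=:4c_0$. The measure $\varrho$ has a density which is bounded on $Q$, whereas $\varrho'$ lives on at most $N$ rays.

Choose $A$ with $a\int_{|w|>A}|\Omega|\le c_0$, and let $\lambda=LN^{1/d}$. Let $Q'$ be the set of points of $Q$ at distance more than $A/\lambda$ from all the rays. Then $\int_{Q'}|\Omega_\lambda*\varrho'|\le c_0$, and $Q\setminus Q'$ has volume at most $CN(A/\lambda)^d=C(A/L)^d$.

For a large $L$ depending only on $\alpha$, we have $\varrho(Q')\ge3c_0$ and $\|\Omega_\lambda*\varrho-\varrho\|\le c_0$. The left-hand side of (16) is then at least $c_0$, and so $\delta\ge cN^{-a/d}$. The matching upper exponent is given by Proposition 8, since $\alpha$ charges no hyperplane. □
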